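# Choosing Labels on a Budget: On the Price of Restricting Parsimonious Context Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious context trees (PCTs) may label a node with any subset of a $\sigma$-letter alphabet, which makes them compact but expensive to learn. If only $b$ prescribed labels may have further splits below them, dynamic programming explores on the order of $b^d$ contexts at depth $d$. We ask what this restriction costs statistically, and which $b$ labels are best. We assume i.i.d. explanatory symbols, and label families that contain all singletons and the whole alphabet. Approximating a PCT with $s$ leaves to a fixed small error then takes $s^{\gamma+o(1)}$ leaves in the worst case, where $\gamma$ is an explicit ratio of entropies. At depths $s^{o(1)}$, the same exponent gives the sample size that BIC needs. We then optimize the family. If $\ln\sigma\ll\ln b\ll\sigma$, the best exponent for the least favorable letter distribution is $(1+o(1))\,\sigma/(e\ln b)$. For uniform letters and $\sigma^2\le b\le2^\sigma$, it is $\Theta(t/\ln t)$ with $t=\sigma/\ln b$. The existing choice, which keeps the small labels, is far from optimal: on 20 equiprobable letters its 211 labels give $\gamma\approx11.95$, whereas 210 other labels give $\gamma\approx4.32$.

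## 1. Introduction

A conditional distribution of one categorical variable given many others can be estimated only if most configurations share their parameters. Context trees (CTs) achieve this by reading the explanatory variables in a fixed order and stopping early (Rissanen, 1983). Parsimonious context trees (PCTs) can also merge letters and skip positions, because their nodes are labeled by subsets of the alphabet (Bourguignon & Robelin, 2004). In return, dynamic programming (DP) for an optimal PCT has to try all $2^\sigma-1$ labels at every node.

Eggeling et al. (2015) proposed a compromise. In their $k^+$-generalized context trees ($k^+$-GCTs), a node may have further splits below it only if its label has at most $k$ letters or is the whole alphabet. On DNA binding sites, $2^+$-GCTs predicted about as well as PCTs, which led them to suggest that full flexibility may be unnecessary. Later work accelerated exact learning (Eggeling & Koivisto, 2016; Eggeling et al., 2019) or replaced it by approximate search (Ghani et al., 2024). To our knowledge, the loss caused by restricting the labels has not been quantified.

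The guaranteed saving in the DP depends only on *how many* labels are kept. The statistical loss depends on *which* labels are kept. This suggests a design question: given a budget of $b$ labels, which ones should we keep, and how much more data will we need?

We answer it in the worst case over PCTs, for i.i.d. explanatory symbols and families that contain the singletons and the whole alphabet. First, we attach to every family an exponent $\gamma$. At a fixed accuracy, the restriction turns $s$ leaves into $s^{\gamma+o(1)}$ leaves and, at depths $s^{o(1)}$, makes BIC need $s^{\gamma+o(1)}$ samples. Second, we minimize this exponent. For the least favorable letter distribution and $\ln\sigma\ll\ln b\ll\sigma$, the best families satisfy
$$
\gamma\cdot\ln b=(1+o(1))\,\sigma/e .
$$
For uniform letters one can do better by a logarithmic factor, and by no more. Third, we compute the exponent of $k^+$-GCTs for uniform letters. On large alphabets, a family of at most $\sigma^2$ labels beats all $k^+$-GCTs with $k\le\sigma/2$, although these use up to exponentially many labels.

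Several ingredients come from elsewhere. The growth we measure is a form of the subtree replication known from decision trees (Pagallo & Haussler, 1990). Pruning at a probability threshold and bounding power sums of leaf probabilities are standard in source coding (Tunstall, 1967; Campbell, 1965). Families that generate every set by a few disjoint unions were studied by Frein et al. (2008) and Ellis & Sudakov (2011), and we use their canonical family as a building block. We also use weighted covering families, which Esmer et al. (2022; 2023) developed for exponential-time approximation algorithms.

Section 2 fixes the setting. Section 3 determines the price of a given family, and Section 4 finds the best families. Section 5 evaluates $k^+$-GCTs and some alternatives, and Section 6 discusses the limits of the results. All proofs are in the Supplement.

## 2. Parsimonious Context Trees and Label Families

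Let $\Sigma$ be an alphabet of $\sigma\ge2$ letters. A PCT of depth $d$ is a rooted tree with all leaves at level $d$, in which the children of each inner node are labeled by the blocks of a partition of $\Sigma$. A node reached through labels $C_1,\dots,C_\ell$ represents the words $x_d\cdots x_1$ with $x_j\in C_j$ for all $j\le\ell$. We write $|T|$ for the number of leaves. A node has a *trivial subtree* if all its descendants are labeled by $\Sigma$.

A *label family* $\mathcal F$ is a collection of non-empty subsets of $\Sigma$ that includes $\Sigma$ and all singletons. An *$\mathcal F$-tree* is a PCT in which every node with a label outside $\mathcal F$ has a trivial subtree. The $k^+$-GCTs arise from the family consisting of $\Sigma$ and the sets of at most $k$ letters.

The DP applies to every family. If $|\mathcal F|=b$, it explores $b^{\ell-1}(2^\sigma-1)$ nodes at level $\ell$, apart from forced trivial subtrees. We therefore take $b$ as the computational budget.

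Let $p$ be a distribution on $\Sigma$ with smallest probability $p_{\min}>0$. Unless stated otherwise, $x_1,\dots,x_d$ are independent with distribution $p$. An *$s$-leaf model* adds a response $x_0\in\Sigma$ whose conditional distribution $q$ is constant on the leaves of some PCT with at most $s$ leaves. The *excess loss* of a predictor $\hat q$ is
$$
\mathbb E\,\ln\frac{q(x_0\mid x_d\cdots x_1)}{\hat q(x_0\mid x_d\cdots x_1)} .
$$
The *error* of a tree is the least excess loss of a predictor that is constant on its leaves.

The requirement $\Sigma\in\mathcal F$ is needed for any bound that is independent of $d$. Without it, a leaf that constrains $x_d$ has probability at most $(1-p_{\min})^{d-1}$. Even the two-leaf models that depend only on $x_d$ would then require exponentially many leaves.

## 3. The Price of a Label Family

An $\mathcal F$-tree can imitate a PCT by cutting each unavailable label into available ones and copying the subtree below it. The copies multiply along a path, so the resulting tree can be exponentially larger. Most copies are improbable, however, and we should expect the number of relevant ones to be governed by an entropy.

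### 3.1. Approximation

For a partition $\pi$ of $\Sigma$, let $H(\pi)=-\sum_{S\in\pi}p(S)\ln p(S)$. Let $h_{\mathcal F}(\pi)$ be the least entropy of a partition that refines $\pi$ and has all its blocks in $\mathcal F$. We define the *expansion exponent* by
$$
\gamma_p(\mathcal F)=\max_{\pi\ne\{\Sigma\}}\frac{h_{\mathcal F}(\pi)}{H(\pi)} .
$$
A tree that applies $\pi$ at each of $d$ levels has about $e^{dH(\pi)}$ typical leaves, and its imitation has about $e^{dh_{\mathcal F}(\pi)}$. The following theorem shows that this example gives the worst exponent, and that no other $\mathcal F$-tree improves on the exponent of the imitation.

**Theorem 1.** *Fix $p$, $\mathcal F$, $0<\varepsilon<\ln2$, and $\eta>0$, and let $\gamma=\gamma_p(\mathcal F)$.*

*(i) Every $s$-leaf model has an $\mathcal F$-tree with error at most $\varepsilon$ and $O(s^{\gamma+\eta})$ leaves. The implied constant does not depend on the model or its depth.*

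*(ii) For every large $s$ there is an $s$-leaf model of depth $O(\ln s)$ in which every $\mathcal F$-tree with at most $s^{\gamma-\eta}$ leaves has error greater than $\varepsilon$.*

*(iii) Suppose the explanatory symbols are dependent, but $p(a)/\Lambda\le\Pr(x_j=a\mid x_1,\dots,x_{j-1})\le\Lambda p(a)$ always holds, for a fixed $\Lambda\ge1$. Then (i) holds with $\Lambda^2\gamma$ in place of $\gamma$.*

### 3.2. Learning

Given $n\ge2$ independent data words, BIC (Schwarz, 1978) selects an $\mathcal F$-tree that maximizes the log-likelihood minus $\frac{\sigma-1}{2}|T|\ln n$. To obtain a predictor, we mix the relative frequencies in each leaf with the uniform distribution, giving the latter weight $\varepsilon/8$.

**Corollary 2.** *In the setting of Theorem 1, let $s\to\infty$ and consider depths $d\le s^{o(1)}$. If $n\ge s^{\gamma+\eta}$, then in every $s$-leaf model this predictor has excess loss at most $\varepsilon$ with probability $1-o(1)$. If $n\le s^{\gamma-\eta}$, there is an $s$-leaf model of depth $O(\ln s)$ in which the selected tree has error greater than $\varepsilon$ for every data set.*

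Unrestricted PCTs have $\gamma=1$. Thus the restriction raises the required sample size to the power $\gamma$. The step from approximation to learning is routine; see Xu et al. (2026) for much finer oracle inequalities for optimal trees.

## 4. Optimal Context Tree Generalizations

For $b\ge\sigma+1$, put
$$
G(p,b)=\min_{|\mathcal F|\le b}\gamma_p(\mathcal F),\qquad t=\frac{\sigma}{\ln b}.
$$
The family has to be adapted to $p$. Indeed, suppose $S\notin\mathcal F$, and let $p$ approach the uniform distribution on $S$. Then the entropy of $\{S,\Sigma\setminus S\}$ tends to zero, while that of its refinements in $\mathcal F$ does not.

### 4.1. Arbitrary Letter Frequencies

The expensive partitions are those that split off a set $R$ of small probability. To imitate them cheaply, we need a *large* label that avoids $R$ and leaves out little else. This covering requirement determines the best exponent, including its leading constant.

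**Theorem 3.** *Let $\sigma\to\infty$ with $\ln b/\ln\sigma\to\infty$ and $t\to\infty$. Then*
$$
\sup_p G(p,b)=(1+o(1))\,\frac{\sigma}{e\ln b}.
$$

In other words, in the range $1\ll\gamma\ll\sigma/\ln\sigma$, guaranteeing the exponent $\gamma$ whatever the letter distribution takes $\exp\big((1+o(1))\sigma/(e\gamma)\big)$ labels.

### 4.2. Uniform Letter Frequencies

For uniform letters we can save a further logarithmic factor with an explicit family. Order the letters arbitrarily, let $L$ be a power of two, and let $J$ be the least integer with $2^JL\ge\sigma$. For $i=0,\dots,J$, cut the alphabet into consecutive *$i$-cells* of $2^{J-i}$ letters, and also into consecutive *$i$-groups* of $2^{J-i}L$ letters. The last cell and the last group may be shorter. The *dyadic family* consists of the non-empty sets of the following two types, over all $i$:

- (A) unions of $i$-cells that lie in a single $i$-group;
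- (B) complements of unions of at most $2^{-i}L$ of the $i$-cells.

**Theorem 4.** *Let $p$ be uniform and $\sigma^2\le b\le2^\sigma$. Then*
$$
G(p,b)=\Theta\!\left(\frac{t}{\ln t}\right)
$$
*with absolute constants. If $\ln b\ge8$, the upper bound is attained by the dyadic family in which $L$ is the largest power of two not exceeding $\frac18\ln b$.*

## 5. Case Studies

In this section $p$ is uniform. All exponents are obtained by exact calculation.

### 5.1. Keeping the Small Labels

**Proposition 5.** *Let $1\le k<\sigma$, and write $\sigma-1=ak+c$ with $0\le c<k$. With the convention $0\ln0=0$, the expansion exponent of $k^+$-GCTs is*
$$
\frac{\sigma\ln\sigma-ak\ln k-c\ln c}{\sigma\ln\sigma-(\sigma-1)\ln(\sigma-1)}\;\ge\;\frac{\sigma\ln(\sigma/k)}{1+\ln\sigma}.
$$

The worst partition separates one letter from the rest. It has very little entropy, yet small labels must cut its large block into pieces. Consequently, every $k\le\sigma/2$ gives an exponent $\Omega(\sigma/\ln\sigma)$. By Theorem 4, a budget of $\sigma^2$ labels already achieves $O(\sigma/\ln^2\sigma)$, and the budget spent by $k=\lfloor\sigma/2\rfloor$ achieves $O(1)$.

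### 5.2. DNA and Protein Alphabets

Table 1 shows that the choice of labels matters at familiar alphabet sizes. For DNA, three of the six pairs can be dropped without changing the exponent. For amino acids, the intervals of any fixed ordering cost no more than $2^+$-GCTs and nearly match $10^+$-GCTs.

*Table 1. Budgets and expansion exponents for uniform letters. Every family includes the singletons and $\Sigma$.*

| $\sigma$ | Family | $b$ | $\gamma$ |
|---|---|---:|---:|
| 4 | $1^+$-GCT | 5 | 2.47 |
| 4 | $2^+$-GCT | 11 | 1.85 |
| 4 | the pairs AC, AG, CG | 8 | 1.85 |
| 20 | $2^+$-GCT | 211 | 11.95 |
| 20 | $10^+$-GCT | 616,666 | 4.31 |
| 20 | intervals | 210 | 4.32 |

## 6. Concluding Remarks

For i.i.d. explanatory symbols, the worst-case price of a label family is a single exponent, and its best value under a budget is governed by $\sigma/\ln b$. Good families spend part of the budget on large labels, which are exactly the ones that $k^+$-GCTs discard.

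These results are asymptotic in the number of leaves and concern the least favorable PCT. They are therefore compatible with the good performance of $2^+$-GCTs on binding sites at depth seven. Our budget measures the DP before memoization or pruning, and on scarce data these techniques may favor small labels. Two problems remain open: the leading constant in Theorem 4, and the exact exponent for dependent symbols, where we have only an upper bound.

## Supplement

### A. Proof of Theorem 1

The *mass* of a node $B$ with labels $C_1,\dots,C_\ell$ is $\mu(B)=\prod_jp(C_j)$. To *prune at* $\tau\le1$ means to give a trivial subtree to every node of mass less than $\tau$. After pruning, every leaf has mass at least $\tau p_{\min}$, so there are at most $1/(\tau p_{\min})$ leaves. Original leaves of mass at least $\tau$ are unchanged.

**Parts (i) and (iii).** Part (i) is the case $\Lambda=1$. Put $g=\Lambda^2\gamma+\eta$. For each partition $\pi$, fix a refinement $\pi'$ attaining $h_{\mathcal F}(\pi)$. For a distribution $p'$ with $p/\Lambda\le p'\le\Lambda p$ and for $S\in\pi$, define
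$$
c_S(\theta)=\sum_{F\in\pi',\,F\subseteq S}p'(F)\,p(F)^{-\theta},
\qquad
\Psi(\theta)=\sum_{S\in\pi}c_S(\theta)^{1/(1-g\theta)} .
$$
If $\pi=\{\Sigma\}$, then $\pi'=\pi$ and $\Psi\equiv1$. Otherwise $\Psi(0)=1$ and
$$
\Psi'(0)=\sum_{F\in\pi'}p'(F)\ln\frac1{p(F)}-gH_{p'}(\pi)
\le\Lambda h_{\mathcal F}(\pi)-\frac g\Lambda H(\pi)<0 .
$$
Here $H_{p'}$ denotes entropy under $p'$. The bound $H_{p'}(\pi)\ge H(\pi)/\Lambda$ follows from concavity, because $p'$ is a mixture in which $p$ has weight $1/\Lambda$. There are finitely many partitions, and $p'$ ranges over a compact set of positive distributions. Hence a single $\theta\in(0,1/g)$ gives $\Psi(\theta)\le1$ for all $\pi$ and $p'$.

Let $T$ be the PCT of the model. Construct an $\mathcal F$-tree $T'$ recursively: replace the partition $\pi$ at the root by $\pi'$, and attach to each $F\subseteq S$ the transformed subtree of $S$. Then $q$ is constant on the leaves of $T'$. We claim that the leaf $B$ of $T'$ containing a random word satisfies
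$$
\mathbb E\,\mu(B)^{-\theta}\le|T|^{g\theta}. \tag{1}
$$

We use induction on the depth, over all distributions allowed in (iii). Depth zero is immediate. Conditioning on $x_1\in F$ preserves the assumed bounds for the remaining symbols. Let $p'$ be the distribution of $x_1$, and let $s_S$ be the number of leaves of $T$ below $S$. The induction hypothesis and Hölder's inequality give
$$
\mathbb E\,\mu(B)^{-\theta}\le\sum_Sc_S(\theta)s_S^{g\theta}
\le\Psi(\theta)^{1-g\theta}\Big(\sum_Ss_S\Big)^{g\theta}\le|T|^{g\theta}.
$$

Now prune $T'$ at $\tau=s^{-g}(\varepsilon/\ln\sigma)^{1/\theta}$, which leaves $O(s^g)$ leaves. By (1) and Markov's inequality, $\Pr(\mu(B)<\tau)\le\varepsilon/\ln\sigma$. Predict by $q$ on the original leaves of mass at least $\tau$, and uniformly elsewhere. The excess loss is at most $\varepsilon$.

**Part (ii).** We may assume $\eta<\gamma$. Let $\pi=\{S_0,\dots,S_{r-1}\}$ attain the maximum defining $\gamma$, and write $H=H(\pi)$ and $h=\gamma H$. Choose $\zeta>0$ so small that
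$$
(\gamma-\eta)(H+\zeta)<h-2\zeta. \tag{2}
$$
Let $d$ be the largest integer with $e^{d(H+\zeta)}\le p_{\min}s$. Take the tree that uses $\pi$ at every node, and prune it at $\tau_0=e^{-d(H+\zeta)}$. The result has at most $s$ leaves.

Put $y(a)=i$ for $a\in S_i$, and let $Y=\sum_jy(x_j)\bmod r$. Identify $0,\dots,r-1$ with distinct letters. Define $x_0=Y$ on leaves of mass at least $\tau_0$, and $x_0=0$ on the others. The former leaves determine $Y$, so this is an $s$-leaf model. By the law of large numbers, $\Pr(x_0\ne Y)=o(1)$.

Let $\omega$ be a primitive $r$th root of unity. There is $\rho\in(0,1)$ such that
$$
\big|\mathbb E[\omega^{y(x_1)}\mid x_1\in C]\big|\le\rho
$$
for every label $C$ that meets two blocks of $\pi$. Call a label *bad* if it meets two blocks or is not in $\mathcal F$.

Consider any $\mathcal F$-tree $T'$, and let $\beta(B)$ count the bad labels on the path to a leaf $B$. At most one label on this path is outside $\mathcal F$. The symbols are independent given $B$, so
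$$
\big|\mathbb E[\omega^Y\mid B]\big|\le\rho^{\beta(B)-1}. \tag{3}
$$

For any partition $\pi'$, set $\psi(\theta)=\sum_{C\in\pi'}p(C)^{1+\theta}\rho^{[C\text{ is bad}]}$. If some block is bad, then $\psi(0)<1$. Otherwise $\pi'$ refines $\pi$ within $\mathcal F$, so $\psi(0)=1$ and $\psi'(0)=-H(\pi')\le-h$. Therefore a single $\theta>0$ gives $\psi(\theta)\le e^{-\theta(h-\zeta)}$ for all $\pi'$. Applying this at each level of $T'$ yields
$$
\sum_B\mu(B)^{1+\theta}\rho^{\beta(B)}\le e^{-\theta d(h-\zeta)}. \tag{4}
$$

Put $\tau=e^{-d(h-2\zeta)}$. The leaves of mass below $\tau$ have total mass at most $|T'|\tau$. Using (3) and (4) for the other leaves, we obtain
$$
\sum_B\mu(B)\big|\mathbb E[\omega^{x_0}\mid B]\big|
\le2\Pr(x_0\ne Y)+|T'|\tau+\rho^{-1}e^{-\theta d\zeta}.
$$
Since $s=O(e^{d(H+\zeta)})$, inequality (2) makes the right side $o(1)$, uniformly over $|T'|\le s^{\gamma-\eta}$.

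Finally, if $z=|\mathbb E[\omega^{x_0}\mid B]|$, then no value of $x_0$ has conditional probability above $(1+z)/2$. The entropy of $x_0$ given $B$ is thus at least $\ln2-z$. As $x_0$ is a function of the explanatory symbols, the error of $T'$ is the average of these entropies. It is therefore at least $\ln2-o(1)$. ∎

### B. Proof of Corollary 2

Let $\lambda=\frac{\sigma-1}2\ln n$. Comparison with the one-leaf tree shows that a selected tree $\hat T$ has at most $m=1+n\ln\sigma/\lambda$ leaves. Since $m=O(n)$, the second claim follows from Theorem 1(ii), applied with $\eta/2$.

For the first claim, note that a PCT is determined by its root and the children of its branching nodes, together with their ancestry, labels, and levels. Hence at most $(2^{\sigma+2}d)^{2m}$ PCTs have at most $m$ leaves. This is $e^{o(n)}$, because $m=O(n/\ln n)$ and $\ln d=o(\ln n)$.

For each such tree there are at most $2^{\sigma m}=e^{o(n)}$ sets of pairs (leaf, response). By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the empirical and true distributions of this pair are within $o(1)$ in total variation, for all these trees simultaneously. Smoothed predictors have bounded log loss. Their empirical and expected average log losses therefore differ by $o(1)$, uniformly.

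Smoothing increases any log loss by at most $-\ln(1-\varepsilon/8)\le\varepsilon/4$. Theorem 1(i), applied with $\eta/2$, provides an $\mathcal F$-tree $T^\circ$ with error at most $\varepsilon/4$ and $\lambda|T^\circ|=o(n)$.

By optimality, the average maximum-likelihood loss of $\hat T$ exceeds that of $T^\circ$ by at most $o(1)$. The latter is at most the empirical loss of the smoothed best predictor on $T^\circ$. Passing to expected losses, we pay for smoothing twice and for approximation once. The excess loss is at most $3\varepsilon/4+o(1)$. ∎

### C. Proof of Theorem 3

Here and in Section D, $A$ denotes a most probable block of a partition $\pi\ne\{\Sigma\}$. We put $R=\Sigma\setminus A$ and $\delta=p(R)$. Then
$$
H(\pi)\ge\delta\ln(1/\delta),\qquad H(\pi)\ge-\ln p(A)\ge\delta. \tag{5}
$$
We also use that the binary entropy of $z$ is at most $z\ln(e/z)$.

The next lemma is a version of the weighted covering families of Esmer et al. (2023), whose bounds for a fixed ratio already exhibit the constant $1/e$ as that ratio grows. We need a growing ratio and a polynomial overhead, so we give a direct proof.

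**Lemma 6.** *For every $p$ and $L>0$ there is a collection $\mathcal U$ of at most $2\sigma^5e^L$ sets such that every non-empty $R\subseteq\Sigma$ is contained in some $U\in\mathcal U$ with*
$$
p(U)\le g\,p(R),\qquad g=1+\Big(1+\frac1\sigma\Big)^2\frac{\sigma}{eL}.
$$

*Proof.* Let $V=\{p(a)(1+1/\sigma)^j:a\in\Sigma,\ 0\le j<\sigma^2\}$. The probability of $R$ lies between that of its most probable letter and $\sigma$ times that value. Thus some $v\in V$ satisfies $p(R)\le v\le(1+1/\sigma)p(R)$.

For this $v$, form $U$ by including each letter $a$ independently with probability $e^{-Lp(a)/v}$. Then $\Pr(R\subseteq U)\ge e^{-L}$. The set $U\setminus R$ is independent of this event, and
$$
\mathbb E\,p(U\setminus R)\le\sum_ap(a)e^{-Lp(a)/v}\le\frac{\sigma v}{eL}.
$$
By Markov's inequality, $p(U\setminus R)$ is at most $1+1/\sigma$ times the last bound with probability at least $1/(\sigma+1)$. So $U$ works for $R$ with probability at least $e^{-L}/(\sigma+1)$.

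Draw $\lceil\sigma(\sigma+1)e^L\rceil$ independent sets for each of the at most $\sigma^3$ values of $v$. A given $R$ is missed with probability at most $e^{-\sigma}$, and there are fewer than $2^\sigma$ choices of $R$. ∎

**Upper bound.** Put $L=\ln b-7\ln\sigma$, so that $L\sim\ln b$ and $g\sim t/e$. Divide $\Sigma$ into $w=\lceil\sigma/\lfloor L\rfloor\rceil\sim t$ groups of at most $L$ letters. Let $\mathcal F$ consist of $\Sigma$, all non-empty subsets of the groups, and all non-empty complements of members of $\mathcal U$. Then
$$
|\mathcal F|\le1+\sigma2^L+2\sigma^5e^L\le\sigma^7e^L=b .
$$

If $\delta>t^{-1/2}$, cut every block of $\pi$ along the groups. This adds at most $\ln w$ to the entropy. By (5), $h_{\mathcal F}(\pi)/H(\pi)\le1+\sqrt t\ln w=o(t)$.

If $\delta\le t^{-1/2}$, choose $U\supseteq R$ by Lemma 6, and put $z=p(U)\le g\delta$. Keep $\Sigma\setminus U\subseteq A$ as one block, and cut $U$ along both $\pi$ and the groups. The new block of a letter is determined by its block in $\pi$, by whether it lies in $U$, and, if it does, by its group. Consequently,
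$$
h_{\mathcal F}(\pi)\le H(\pi)+z\ln(e/z)+z\ln w
\le H(\pi)+g\delta\ln\frac{ew}{g\delta}.
$$
The last step holds because $z\ln(ew/z)$ increases on $(0,w]$, and eventually $g\delta\le w$. Since $w/g$ is bounded and $\ln(1/\delta)\ge\frac12\ln t$, inequality (5) gives
$$
h_{\mathcal F}(\pi)/H(\pi)\le1+g\big(1+O(1/\ln t)\big)=(1+o(1))\,t/e .
$$
All these bounds are uniform in $p$.

**Lower bound.** Give $\sigma-1$ *rare* letters probability $\xi$ each, and give the remaining probability to a letter $a_0$. Let $|\mathcal F|\le b$, and put $m=\lceil\ln b\rceil$, which is eventually less than $\sigma$.

Draw a set $R$ of $m$ rare letters uniformly at random. A fixed set of fewer than $(\sigma-1)/e$ rare letters contains $R$ with probability less than $e^{-m}\le1/b$. Hence there is a choice of $R$ for which every member of $\mathcal F$ that contains $a_0$ and avoids $R$ omits at least $(\sigma-1)/e$ rare letters.

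For $\pi=\{R,\Sigma\setminus R\}$, it follows that
$$
h_{\mathcal F}(\pi)\ge\frac{\sigma-1}{e}\,\xi\ln\frac1{\sigma\xi},
\qquad
H(\pi)\le m\xi\ln\frac e\xi .
$$
These bounds do not depend on $\mathcal F$. Letting $\xi\to0$ gives
$$
\sup_pG(p,b)\ge\frac{\sigma-1}{e\lceil\ln b\rceil}=(1+o(1))\,\frac te. \qquad\blacksquare
$$

### D. Proof of Theorem 4

Note that $t\ge1/\ln2>1$ throughout.

**Lower bound.** Let $m=\lfloor\log_2b\rfloor+1$. If $m>\sigma/2$, then $t=O(1)$, and $\gamma\ge1$ suffices.

Otherwise, a random set of $m$ letters avoids a given label of size at least $\sigma/2$ with probability at most $2^{-m}<1/b$. So some set $R$ of $m$ letters meets all such labels in $\mathcal F$. Every refinement of $\{R,\Sigma\setminus R\}$ within $\mathcal F$ then has blocks of size at most $\sigma/2$, and hence entropy at least $\ln2$. Since $1/t\le m/\sigma\le3/t$, the partition itself has entropy at most $(3/t)\ln(et)$. The ratio is $\Omega(t/\ln t)$.

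**Upper bound.** If $\ln b<8$, then $\sigma$ is bounded, and the singletons together with $\Sigma$ suffice. Otherwise take the stated dyadic family. It contains the singletons and $\Sigma$, and $\sigma/L<16t$ and $2^J<2\sigma/L<32t$.

There are at most $2^i$ groups and $2^iL$ cells at scale $i$. Thus there are at most $2^{J+1}2^L\le4\sigma2^L$ labels of type (A). At each scale there are at most $(e4^i)^{2^{-i}L}\le e^{2L}$ labels of type (B). The total is at most $5\sigma e^{2L}\le5b^{3/4}\le b$.

If $\delta>t^{-1/2}$, cut $\pi$ along the $J$-groups. By (5), the entropy ratio is at most $1+\sqrt t\ln(32t)=O(t/\ln t)$.

Suppose now that $\delta\le t^{-1/2}$, and put $u=|R|/L<16\delta t$. Call a cell *clean* if it lies in $A$. At most $|R|$ of the $i$-cells are not clean, and their total probability is at most
$$
|R|\,2^{J-i}/\sigma\le2u2^{-i}. \tag{6}
$$
Let $i_0$ be the largest $i\in\{0,\dots,J\}$ with $u\le2^{-i}$, or zero if there is none. We refine $\pi$ in three steps, omitting empty sets.

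1. Let $A_0$ be the union of the clean $i_0$-cells. It is of type (A) if $i_0=0$, and of type (B) otherwise. By (6), it contributes at most $1-p(A_0)\le2u$ to the entropy.

2. For $i_0<i\le J$, let $A_i$ be the union of the clean $i$-cells whose enclosing $(i-1)$-cell is not clean. Its probability $z_i$ is at most $4u2^{-i}$ by (6). Cut $A_i$ along the $i$-groups into at most $2^i$ labels of type (A). Using $z\ln(y/z)\le y$ with $y=u2^{-i}$, and then $u>2^{-i}$, we bound their contribution by
$$
z_i\ln\frac{2^i}{z_i}\le z_i\ln\frac{4^i}{u}+u2^{-i}\le u2^{-i}(4i\ln8+1).
$$
These contributions sum to $O(u)$. Since the $J$-cells are single letters, steps 1 and 2 partition $A$.

3. Cut the other blocks of $\pi$ along the $J$-groups. The resulting labels contribute at most $H(\pi)+\delta\ln2^J$.

Altogether $h_{\mathcal F}(\pi)\le H(\pi)+O(\delta t)$. By (5), $H(\pi)\ge\frac12\delta\ln t$, so the ratio is $O(t/\ln t)$. ∎

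### E. Proof of Proposition 5 and the Entries of Table 1

Let $v_i=i\ln i-(i-1)\ln(i-1)$, which increases with $i$. Let $i^*\in\{1,\dots,k\}$ be congruent to $i$ modulo $k$. By convexity, the best way to cut a block of $m<\sigma$ letters uses as many parts of size $k$ as possible. Doing so increases $\sigma H$ by
$$
D(m)=\sum_{i=1}^m(v_i-v_{i^*}).
$$
The terms are non-negative, vanish for $i\le k$, and do not decrease when $i$ is increased by $k$.

We claim that $D(m)+D(m')\le D(m+m'-1)$ for $m,m'\ge1$. This is clear if $m'\le k$. Otherwise the range $m+1,\dots,m+m'-1$ contains a translate of $k+1,\dots,m'$ by a non-negative multiple of $k$, which proves the claim.

Iterating gives $\sum_{S\in\pi}D(|S|)\le D(\sigma-1)$ for every $\pi\ne\{\Sigma\}$. Thus the block sizes $(\sigma-1,1)$ maximize $h_{\mathcal F}(\pi)-H(\pi)$. They also minimize $H(\pi)$, so they maximize the ratio, and substitution gives the formula. The inequality follows from $h_{\mathcal F}(\pi)\ge\ln(\sigma/k)$ and, for these block sizes, $H(\pi)\le(1+\ln\sigma)/\sigma$. ∎

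For the DNA family with pairs AC, AG, CG, every triple contains an available pair, and every partition into two pairs has an available block. The block sizes $(3,1)$, $(2,2)$, $(2,1,1)$, and $(1,1,1,1)$ therefore give ratios of about $1.85$, exactly $3/2$, at most $4/3$, and exactly $1$, respectively.

For intervals on 20 letters, let $m$ be the number of letters outside a largest block. If $m\ge10$, then $H(\pi)\ge\ln2$, so the ratio is at most $\log_220$. The partition into odd and even positions attains this value. If $m\le9$, cut the largest block into at most $m+1$ intervals and the rest into singletons. With $\delta=m/20$, the ratio is at most
$$
1+\frac{\delta\ln m+(1-\delta)\ln(m+1)}{-\delta\ln\delta-(1-\delta)\ln(1-\delta)} .
$$
Over $m=1,\dots,9$, this expression is largest at $m=1$, where it is below $4.318$. Hence $\gamma=\log_220\approx4.322$.
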